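\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,setspace,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Screening an Uncertain Technology from the Periphery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A designer knows an undirected contact network but not the quality of her product, which is the probability that it passes along any one link. Bad products can go viral too. I ask when a single launch makes the product go viral if its quality is above a chosen cutoff and die out if it is below. Take any sequence of networks with a unique giant component at the relevant qualities. Such a launch exists if and only if the agents who individually almost never start a viral cascade below the cutoff can together start one, with high probability, above it. For fixed qualities and a fixed error tolerance, a bounded number of seeds then suffices, and I find its worst-case order. On the giant component of a sparse Erd\H{o}s--R\'enyi graph, with two supercritical qualities and a high enough cost of bad adoption, I find the exact exponents of the optimal launch's size and loss. Optimal seeds are among the least influential agents. They lose a vanishing share of the market relative to perfect screening, while random seeding loses a constant share.
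\end{abstract}

\newpage
\onehalfspacing

\section{Introduction}

Firms often introduce a product far from the market they hope to win. Mobile games and social apps, for example, are frequently released first in a small and remote country such as New Zealand. The usual advice on seeding points the other way, toward the best-connected people available. Why would a firm that wants to go viral start with people who are badly placed to spread anything?

\citet{gao} explains small launches by uncertainty about quality. His designer gains from adoption of a good product and loses from adoption of a bad one. He assumes that only the good product is contagious enough to form a giant component, so a small launch sorts the two automatically. But the failure a firm has most reason to fear is a flawed product that does spread. In that case even one random seed sets off a viral failure with probability bounded away from zero, and keeping the launch small does not remove the risk.

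I show that the choice of \emph{whom} to seed can remove it. Suppose a product crosses each link with probability $r$. A seed at the end of a path of length $\ell$ reaches the main market with probability $r^\ell$. If the designer seeds $p_0^{-\ell}$ such paths, the expected number of arrivals is $(r/p_0)^\ell$. For large $\ell$ this is huge when $r>p_0$ and tiny when $r<p_0$. The network tests the product against a standard of the designer's choosing, although she never observes or reacts to anything.

A real network is not built for this purpose. Its remote agents may share routes and bottlenecks, so that they succeed or fail together. Theorem \ref{main} determines which networks can run the test. It covers every sequence of undirected networks with a unique giant component, with no restriction on degrees, clustering or communities. The designer must confine herself to the \emph{periphery}: the agents who are each unlikely to make a bad product go viral. So it is necessary that the whole periphery, if seeded, would make a good product go viral. This condition turns out to be sufficient. When it holds, the number of seeds needed to separate two qualities with a given error does not grow with the population.

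Theorem \ref{er} solves Gao's two-state problem, up to factors $n^{o(1)}$, for a designer who observes the giant component of a sparse Erd\H{o}s--R\'enyi graph on $n$ agents. Both products are supercritical and bad adoption is sufficiently costly. The optimal launch uses $n^{\beta}$ seeds and falls short of perfect screening by $n^{1-\alpha}$, for explicit $\alpha,\beta\in(0,1)$. A typical optimal seed makes even the good product go viral with probability only $n^{-\beta}$. Random seeding of any size falls short by order $n$. Network data therefore have first-order value here, and they are used to find agents with very little influence.

\paragraph{Related Literature} The closest paper is \citet{gao}, whose objective I use. I depart from it by letting the bad product be supercritical and by letting the designer see the contact network. \citet{abebe} and \citet{iyer} also study harm from wide exposure. There the harm comes from reaching unreceptive or poorly supported users, rather than from an unknown state of the world. \citet{mcadams} study viral marketing when consumers draw inferences about quality.

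Most work on seeding maximizes spread \citep{kempe,sadler,eckles}. For that objective, \citet{akbarpour} show in a broad class of random networks that a few extra random seeds are as good as optimal targeting whenever diffusion is large. Theorem \ref{er} shows that this substitution fails under Gao's objective once bad products can spread. Networks act as filters for other reasons in \citet{bloch}, where agents block rumors strategically, and in \citet{jackson}, where a planner limits forwarding.

Using parallel paths to amplify a difference in probabilities goes back to \citet{moore}. They design the circuit, whereas here the network is given and only the inputs can be chosen. The proof of Theorem \ref{main} uses several tools from percolation. These are random marks \citep{ab}, thinning to produce disjoint paths \citep{accfr}, averaging pivotal links over the parameter \citep{abs}, and counting the links at which a set touches a large cluster \citep{hutchcroft,diskin}. To my knowledge, the new step is Lemma \ref{disperse}: seeds drawn from the endpoints of a large flow act almost independently. Theorem \ref{er} uses the description of the giant component by \citet{dlp}. The thin regions that determine its exponents also determine the diameter of a random graph \citep{rw}.

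\section{Model}

The contact network is a finite undirected graph $H=(V,E)$ with $n$ agents. The designer knows $H$. The product has an unknown \emph{quality} $r\in(0,1)$. Each link is independently \emph{open} with probability $r$, and $H_r$ is the graph of open links. The designer picks a \emph{launch} $S\subseteq V$ once, without observing $r$ or $H_r$. An agent adopts if an open path joins her to $S$. Let $A_r(S)$ be the expected number of adopters.

Let $\Gamma_r$ be the largest component of $H_r$, with ties broken by the smallest agent label. The launch \emph{goes viral} if it meets $\Gamma_r$. Write
\[
\theta_r(S)=\PP(S\cap\Gamma_r\neq\emptyset),\qquad \theta_r(x)=\theta_r(\{x\}).
\]
Opening a path that ends in $\Gamma_r$ keeps that component the largest. So for any path of length $\ell$ from $x$ to $x'$,
\begin{equation}\label{path}
\theta_r(x)\ \ge\ \PP(\text{the path is open and }x'\in\Gamma_r)\ \ge\ r^{\ell}\theta_r(x').
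\end{equation}

Consider a sequence of networks with $n\to\infty$ and an open interval $I\subseteq(0,1)$ of qualities. ``With high probability'' (whp) means with probability tending to one. The sequence has a \emph{unique giant on $I$} if for each $r\in I$ there is $y>0$ such that $|\Gamma_r|\ge yn$ whp, and the size of the second largest component of $H_r$, divided by $n$, tends to zero in probability. Every product with quality in $I$ is then able to go viral. Outside an event of vanishing probability that does not depend on $S$, going viral is the same as the increasing event that $S$ meets a component of size at least $yn$. Also, under the usual monotone coupling, $\Gamma_r\subseteq\Gamma_{r'}$ whp for $r<r'$ in $I$.

A cutoff $p_0\in I$ is \emph{implementable} if there are launches $S_n$ such that, for $r\in I$,
\[
\theta_r(S_n)\to0\ \text{ if } r<p_0,\qquad \theta_r(S_n)\to1\ \text{ if } r>p_0.
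\]
The \emph{periphery} at quality $p$ and level $\eta$ is
\[
L(p,\eta)=\{x\in V:\theta_p(x)\le\eta\}.
\]
When there are just two qualities, a bad one $p$ and a good one $q$, the designer's payoff is that of \citet{gao}:
\[
U(S)=A_q(S)-\lambda A_p(S).
\]

I use Harris's inequality, Russo's formula and one more standard fact \citep[Theorems 2.4, 2.25 and 2.38]{grimmett}: every increasing event $X$ satisfies
\begin{equation}\label{power}
\PP_q(X)\ \ge\ \PP_p(X)^{\log q/\log p}\qquad\text{for }0<p<q<1.
\end{equation}

\section{Optimal Screening}

A network can screen exactly when its periphery can ignite it.

\begin{theorem}\label{main}
Take any sequence of undirected networks with a unique giant on $I$, and let $p_0\in I$. The following are equivalent, where $p$ and $q$ range over $I$.
\begin{enumerate}
\item The cutoff $p_0$ is implementable.
\item For all $p<p_0<q$ and all $\eta>0$, we have $\theta_q(L(p,\eta))\to1$.
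\item For all $p<p_0<q$, all small enough $\delta>0$ and then all large $n$, some launch has $\theta_p(S)\le\delta$, $\theta_q(S)\ge1-\delta$ and
\[
|S|\le M\,\delta^{-\kappa}\log^{1+\kappa}(1/\delta),\qquad \kappa=\frac{\log(1/q)}{\log(q/p)},
\]
where $M$ depends only on $p$ and $q$.
\end{enumerate}
When they hold, $p_0$ can be implemented by launches whose size grows arbitrarily slowly and which have $A_r(S_n)=o(n)$ for all $r<p_0$. For some network sequences, the bound in point 3 is tight up to the constant.
\end{theorem}

The substance is that point 2 implies point 3. Seeding the whole periphery will usually ignite the bad product too. Seeding a random part of it can also fail, since nearly all peripheral agents may sit behind one link. The following lemma finds seeds that do not share a fate.

\begin{lemma}\label{disperse}
Assume a unique giant on $I$, and let $q_1<q$ be in $I$. Suppose that $\theta_{q_1}(B_n)\to1$ and that $\theta_{q_1}(x)\ge a>0$ for all $x\in B_n$. Then for each fixed $s$ there are sets $S_n\subseteq B_n$ with $|S_n|\le s$ and
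\[
\theta_q(S_n)\ge1-(1-a)^s-o(1).
\]
\end{lemma}

\begin{proof}
The idea is to draw the seeds from the starting points of many link-disjoint open paths into the giant. A stranded component that held many of these points would be rescued by a tiny rise in quality. That can be likely for only a small set of qualities.

Write $B=B_n$. Fix $\epsilon\in(0,a/2)$, $q_2\in(q_1,q)$ and a large integer $k$. Independently of the links, \emph{mark} each agent with probability $h=t/n$, where the constant $t$ is chosen after $k$. Let $C(x)$ be the open component of $x$, and let $F_x$ be the event that $C(x)$ has no mark. Let $y$ be the constant in the definition of a unique giant at $q_1$.

\emph{Step 1: the seeding distribution.} Let $X$ be the event that $H_{q_2}$ has $k$ link-disjoint paths from $B$ to distinct marked agents. Paths of length zero are allowed. If $X$ fails, Menger's theorem gives fewer than $k$ open links and marks whose removal separates $B$ from all marks. Now keep each open link and each mark independently with probability $u=q_1/q_2$. The result is $H_{q_1}$ with marks of density $uh$. Hence
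\[
(1-u)^k\,\PP(X^c)\le\PP(B\text{ reaches no mark after thinning})\le e^{-uty}+o(1).
\]
Choose $t$ so that $e^{-ty}<\epsilon$ and $\PP(X)\ge1/2$ for large $n$. On $X$, select $k$ such paths by a fixed rule and pick one of them uniformly. Let $\nu$ be the law of its starting point, conditional on $X$. This is a deterministic probability distribution on $B$.

\emph{Step 2: stranded components have little $\nu$-mass.} For a fixed $D\subseteq V$, let $T(D)$ count the links $vv'$ of $H$ such that $v\in D$, $v'\notin D$, and $v'$ reaches a mark by an open path avoiding $D$. A selected path that starts in $D$ either ends at a mark in $D$, or leaves $D$ for the last time along a link counted by $T(D)$. Since $T(D)$ is increasing,
\[
\tfrac k2\,\nu(D)\le\EE_r[T(D)]+h|D|\qquad\text{for all }r\ge q_2.
\]
The event $\{C(x)=D\}\cap F_x$ depends only on links touching $D$ and marks in $D$, so it is independent of $T(D)$. On this event, $T(D)$ is the number of closed links that are pivotal for $F_x^c$. Multiply the display by the probability of this event and sum over $D$. Russo's formula gives
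\begin{align*}
\tfrac k2\,\EE_r[\nu(C(x));F_x]
&\le(1-r)\frac{d}{dr}\PP_r(F_x^c)+\EE_r\big[h|C(x)|(1-h)^{|C(x)|}\big]\\
&\le\frac{d}{dr}\PP_r(F_x^c)+1.
\end{align*}
Therefore, for every $x$,
\begin{equation}\label{mass}
\int_{q_2}^{q}\EE_r[\nu(C(x));F_x]\,dr\le\frac4k.
\end{equation}

\emph{Step 3: failures are nearly uncorrelated.} Let $J_{xx'}$ be the event that $F_x$ and $F_{x'}$ both hold, and that $C(x)$ and $C(x')$ are equal or adjacent in $H$. We have
\[
\Cov_r(F_x,F_{x'})=\sum_D\PP_r(C(x)=D,F_x)\Big[\PP_r(F_{x'}^c)-\PP_r(F_{x'}^c\mid C(x)=D,F_x)\Big].
\]
If $x'\in D$, the bracket is at most one. If $x'\notin D$, the conditional probability is the probability that $x'$ reaches a mark in $H-D$. The bracket is then at most the probability that the open component of $x'$ in $H-D$ is unmarked and adjacent to $D$. In both cases the bracket is at most $\PP_r(J_{xx'}\mid C(x)=D,F_x)$. Thus
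\[
\Cov_r(F_x,F_{x'})\le\PP_r(J_{xx'}).
\]

Raise the quality from $r$ to $r+\sigma$ by opening each closed link independently with probability $\sigma/(1-r)\ge\sigma$. Put $\Delta_x(r)=\PP_r(F_x)-\PP_{r+\sigma}(F_x)$. Suppose $J_{xx'}$ holds at $r$. If the two components are distinct, choose a link $e$ between them as a function of $H_r$. Let $Y$ be the event that neither $x$ nor $x'$ reaches a mark in $H_{r+\sigma}-e$. If the components are equal, define $Y$ without deleting a link. Then
\[
\PP(J_{xx'}\cap Y)\ge\PP_r(J_{xx'})-\Delta_x(r)-\Delta_{x'}(r).
\]
Given $H_r$ and the marks, the opening of $e$ is independent of $Y$. If $Y$ holds and $e$ opens (or is not needed), then $x$ and $x'$ share an unmarked component at $r+\sigma$. So
\[
\PP_r(J_{xx'})\le\sigma^{-1}\,\PP_{r+\sigma}(x'\in C(x),F_x)+\Delta_x(r)+\Delta_{x'}(r).
\]
Let $f=\sum_x\nu(x)\mathbf 1_{F_x^c}$ be the $\nu$-mass of agents who reach a mark. Average the last display over $x,x'\sim\nu$ and integrate. Using \eqref{mass} and $\int_{q_2}^{q-\sigma}\Delta_x(r)\,dr\le\sigma$, and taking $\sigma=k^{-1/2}$, we get
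\[
\int_{q_2}^{q-\sigma}\Var_r(f)\,dr\le\frac{4}{k\sigma}+2\sigma=\frac6{\sqrt k}.
\]

\emph{Step 4: sampling.} If $k$ is large enough in terms of $\epsilon$ and $q-q_2$, then for each large $n$ some $r\in[q_2,q]$ has $\Var_r(f)\le\epsilon^3$. Also $\EE_r f\ge a-e^{-ty}-o(1)\ge a-\epsilon$. By Chebyshev's inequality and the monotonicity of $f$,
\[
\PP_q(f<a-2\epsilon)\le\PP_r(f<a-2\epsilon)\le\epsilon.
\]
Draw $s$ seeds independently from $\nu$. At quality $q$, the probability that none reaches a mark is at most $(1-a+2\epsilon)^s+\epsilon$. The components of the seeds outside $\Gamma_q$ have total size $o(n)$ in probability, so whp they contain no mark. Some realization of the seeds therefore has
\[
\theta_q(S)\ge1-(1-a+2\epsilon)^s-\epsilon-o(1).
\]
Since $\epsilon$ was arbitrary, the best $s$ seeds in $B$ satisfy the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Suppose point 1 holds. Since $\theta_p(S_n)\to0$, eventually $S_n\subseteq L(p,\eta)$. Then $\theta_q(L(p,\eta))\ge\theta_q(S_n)\to1$, which is point 2.

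Now suppose point 2 holds, and fix $p<p_0<q$. Put $\gamma=\log p/\log q>1$, so that $\kappa=1/(\gamma-1)$. Let $y$ be the constant for quality $p$, take $\eta<y/2$, and write $L=L(p,\eta)$. We will seed the \emph{inner edge} of the periphery: the set $B$ of agents in $L$ who have a neighbor outside $L$. By \eqref{path},
\[
p\eta\le\theta_p(x)\le\eta\qquad\text{for }x\in B.
\]

First, $\Gamma_p$ meets $V\setminus L$ whp. To see this, call a component of $H_p$ large if it has at least $yn$ agents. Let $X_1$ be the event that no agent outside $L$ is in a large component. Let $X_2$ be the event that fewer than $yn$ agents of $L$ are in large components. By Markov's inequality, $\PP(X_2)\ge1/2$ for large $n$. Both events are decreasing, and together they rule out any large component. Harris's inequality gives $\PP(X_1)/2\le\PP(X_1\cap X_2)\to0$.

Let $q_1\in(p_0,q)$. Whp $\Gamma_{q_1}$ contains $\Gamma_p$, and by point 2 it meets $L$. Being connected, it then meets $B$. So $\theta_{q_1}(B)\to1$. Next apply \eqref{power} to the event that $x$ is in a component of size at least $yn$. Uniformly over $x\in B$, this gives
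\[
\theta_{q_1}(x)\ge(p\eta)^{\log q_1/\log p}-o(1).
\]
Choose $q_1$ so close to $q$ that the right side is eventually at least $a=\frac12(p\eta)^{1/\gamma}$. Each agent of $B$ thus succeeds with probability at least of order $\eta^{1/\gamma}$ when the product is good, and at most $\eta$ when it is bad.

Apply Lemma \ref{disperse} with $s=\lceil a^{-1}\log(2/\delta)\rceil$. For $\delta\le1/2$ we have $s\le M_1\eta^{-1/\gamma}\log(1/\delta)$, where $M_1$ depends only on $p$ and $q$. For large $n$ we obtain $S\subseteq B$ with
\[
\theta_q(S)\ge1-\delta,\qquad \theta_p(S)\le s\eta\le M_1\eta^{1-1/\gamma}\log(1/\delta).
\]
Set $\eta=\big(\delta/(M_1\log(1/\delta))\big)^{1+\kappa}$, which is below $y/2$ for small $\delta$. Then $\theta_p(S)\le\delta$, and point 3 holds with $M=M_1^{1+\kappa}$.

Suppose point 3 holds. Take $p_j\uparrow p_0$, $q_j\downarrow p_0$ and small enough $\delta_j\to0$, and let $s_j$ be the resulting bounds on the number of seeds. Use the $j$th launch, where $j=j(n)\to\infty$ as slowly as we like. Choose it so slowly that, whp, the second largest component of $H_{p_j}$ has at most $n/(js_j)$ agents. Then $A_{p_j}(S_n)=o(n)$. For fixed $r<p_0$ this gives $A_r(S_n)=o(n)$, and so $\theta_r(S_n)\to0$ if $r\in I$. For fixed $r>p_0$ in $I$, the component $\Gamma_{q_j}$ is at least as large as $\Gamma_{p_0}$, so whp it lies in $\Gamma_r$. Hence $\theta_r(S_n)\to1$. This proves point 1 and the claim about slow growth.

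For tightness, attach $\lfloor n^{1/3}\rfloor$ disjoint paths, each of length $\lfloor n^{1/3}\rfloor$, to a complete graph on the remaining agents. Point 2 holds for every cutoff. A launch with $\theta_p\le\delta$ avoids the complete graph, and only the seed nearest to it on each path matters. If these seeds are at distances $\ell_1,\dots,\ell_s$, then $1-\theta_r(S)=\prod_i(1-r^{\ell_i})+o(1)$. So errors of at most $\delta$ force $\sum_ip^{\ell_i}\le3\delta$ and $\sum_iq^{\ell_i}\ge(1-q)\log(1/(2\delta))$. By H\"older's inequality,
\[
(1-q)\log\frac1{2\delta}\le\sum_iq^{\ell_i}\le s^{1-1/\gamma}(3\delta)^{1/\gamma}.
\]
Solving for $s$ gives the order in point 3.
\end{proof}

The proof also says how to find the seeds. Simulate the spread of a good product, compute many link-disjoint open paths from the inner edge of the periphery to a random sample of the market, and seed the start of a random path. Then repeat. The theorem also identifies the obstacles. A vertex-transitive network has an empty periphery for small $\eta$, so no cutoff in $I$ is implementable there.

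Sparse random networks are at the other extreme. For $b>1$, let $\rho(b)$ be the positive solution of $1-\rho=e^{-b\rho}$. Fix $d>1$ and let $\mu=d(1-\rho(d))$, the solution in $(0,1)$ of $\mu e^{-\mu}=de^{-d}$. Since $d-1/d>2\log d$, we have $\mu<1/d$. For $1/d<p<q<1$, define
\[
\alpha=\frac{\log(q/p)}{\log(1/(q\mu))},\qquad
\beta=\frac{\log(1/q)}{\log(1/(q\mu))},\qquad
\ell^*=\frac{\log n}{\log(1/(q\mu))}.
\]
Note that $\alpha+\beta<1$, because $p>\mu$.

\begin{theorem}\label{er}
Let $H$ be the largest component of the Erd\H{o}s--R\'enyi graph $G(n,d/n)$. Let $1/d<p<q<1$ and $\lambda>(\rho(d)-\rho(dq))/\rho(dp)$. Let $g=\EE[\,|\Gamma_q|\mid H]$ be the payoff from perfect screening, in which the good product reaches its giant and the bad one reaches nobody. With high probability over $H$:
\begin{enumerate}
\item $\max_SU(S)=g-n^{1-\alpha+o(1)}$.
\item Every optimal launch has $n^{\beta+o(1)}$ seeds, and all but a vanishing share of them have $\theta_q(x)=n^{-\beta+o(1)}$.
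\item A uniformly random launch of any size has expected payoff at most $g-\Omega(n)$.
\end{enumerate}
Moreover, every cutoff in $I=(1/d,1)$ is implementable, with the limits holding in probability over $H$.
\end{theorem}

The condition on $\lambda$ says that a viral failure costs more than universal adoption would add to a viral success. The exponents reflect scarcity. Deeper seeds screen better, but only about $n\mu^\ell$ agents are at depth $\ell$, and about $q^{-\ell}$ are needed to ignite the good product. These numbers are equal at depth $\ell^*$, where both are $n^\beta$. The bad product then escapes with probability about $(p/q)^{\ell^*}=n^{-\alpha}$. Most of the proof shows that no other feature of the graph does better.

\begin{proof}
Below, $c>0$ denotes constants that depend only on the fixed parameters. Write $G=G(n,d/n)$, and let links open throughout $G$. For fixed $r\in(1/d,1]$, the open links form $G(n,dr/n)$. Outside an event whose probability is smaller than every power of $n$, this graph has one component of size $(\rho(dr)+o(1))n$ and no other component with more than $\log^2n$ agents. (See \citet{oconnell} for the size, and the proof of Theorem 5.4 in \citet{jlr} for the rest.) Call such a configuration \emph{regular}.

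By Markov's inequality, whp $G$ is such that the configurations at $p$ and $q$ are each irregular with conditional probability at most $n^{-10}$. Whp all degrees are also at most $\log n$. Then $g=(\rho(dq)+o(1))n$, and every launch satisfies
\begin{align}
g-U(S)&\le n(1-\theta_q(S))+\lambda\big(n\theta_p(S)+|S|\log^2n+1\big),\label{lossup}\\
g-U(S)&\ge cn\big(1-\theta_q(S)+\theta_p(S)\big)-|S|\log^2n-1.\label{losslow}
\end{align}

\emph{Step 1: a good launch.} The graph $H$ consists of its 2-core and a pendant tree rooted at each vertex of the 2-core. \citet[Theorem 1]{dlp} give a model whose 2-core has $\Theta(n)$ vertices and whose pendant trees are independent Poisson$(\mu)$ Galton--Watson trees. They show that any property that holds whp in this model holds whp for $H$. The size of such a tree has an exponential tail, and its height is at least $\ell$ with probability at least $c\mu^\ell$. So if $1\le s=o(n\mu^\ell)$, then whp every pendant tree has at most $\log^2n$ agents and at least $s$ of them have height at least $\ell$.

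On this event, choose $s$ of the tall trees uniformly, and seed one agent at distance $\ell$ from the root of each. For fixed $r>1/d$, whp $\theta_r(S)\le sr^\ell+n^{-10}$. For a lower bound, note that permuting the pendant trees among their roots preserves both the law of $G$ and the event just described. So, given the 2-core, the chosen roots are a uniform $s$-subset of it. Let $Q$ be the largest open component of the 2-core. In a regular configuration, $Q\subseteq\Gamma_r$ and $|Q|\ge cn/\log^2n$. Given $Q$, the probability that no seed has an open path to a root in $Q$ is at most $(1-r^\ell|Q|/n)^s$, by comparison with sampling with replacement. If $sr^\ell\ge\log^4n$, the overall failure probability on our event is thus smaller than every power of $n$. By Markov's inequality, whp $\theta_r(S)\ge1-n^{-10}$.

To implement a cutoff $p_0$, take $\ell=\lfloor\epsilon\log n\rfloor$ for a small $\epsilon$, and $s=\lceil p_0^{-\ell}\rceil$. For the two-state problem, take $\ell=\lfloor(1-\epsilon)\ell^*\rfloor$ and $s=\lceil q^{-\ell}\log^4n\rceil$. Since $\beta<1-\alpha$ and $\epsilon$ is arbitrary, \eqref{lossup} gives
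\begin{equation}\label{achieve}
\max_SU(S)\ge g-n^{1-\alpha+o(1)}.
\end{equation}

\emph{Step 2: the shape of the periphery.} Let $\xi=e^{-\sqrt{\log n}}$ and $K=\{x\in H:\theta_p(x)\ge\xi\}$. The set $K$ is nonempty because the average of $\theta_p(x)$ is at least $c$. The \emph{depth} $\ell(x)$ of an agent is her distance to $K$. I claim that whp each component of $H-K$ has at most $\log^2n$ agents and at most one cycle, and that uniformly in $\ell$,
\begin{equation}\label{count}
\#\{x\in H:\ell(x)\ge\ell\}\le n^{1+o(1)}(\mu+o(1))^\ell.
\end{equation}

Fix $\epsilon\in(0,1-\mu)$ and $\zeta>0$. For a constant $R$, let $W$ be the set of vertices of $G$ at distance more than $R$ from $\Gamma_p$. Consider a fixed vertex $x$. The size of its sphere of radius $R$ converges in law to $Z_R$, the $R$th generation of a Poisson$(d)$ branching process. Outside the ball of radius $R$ there is whp a $p$-open component of linear size. Each vertex of the sphere independently has an open link to it with probability at least $c$. So for every $k$,
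\[
\limsup_n\PP(x\in H\cap W)\le\PP(1\le Z_R\le k)+(1-c)^k.
\]
This is arbitrarily small when $k$ and then $R$ are large. There are $(\mu/d+o(1))n$ vertices outside $H$. By Markov's inequality, we can fix $R$ so that $d|W|/n\le\mu+\epsilon$ with probability at least $1-\zeta-o(1)$.

Condition on $\Gamma_p$, on $W$, and on the state (absent, closed or open) of every pair of vertices not contained in $W$. The only constraint on pairs inside $W$ is that no other open component displaces $\Gamma_p$. This is a decreasing event. By Harris's inequality, $G[W]$ is stochastically dominated by $G(|W|,d/n)$. When $d|W|/n\le\mu+\epsilon$, that graph is subcritical, and its expected number of paths of length $j$ is at most $n(\mu+\epsilon)^j$. (Paths are counted with a direction.) So with probability at least $1-\zeta-o(1)$:
\begin{itemize}
\item each component of $G[W]$ has at most $\log^2n$ vertices and at most one cycle;
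\item for all $j$, $G[W]$ has at most $n^{1+\epsilon}(\mu+\epsilon)^j$ paths of length $j$.
\end{itemize}

It remains to pass from $W$ to $H-K$. If $x\in H-K$, then \eqref{path} and the degree bound give
\[
\PP(x\notin W\mid G)\le(R+1)(\log n/p)^R\,\xi+n^{-10}=o(\log^{-2}n).
\]
If a component of $H-K$ violates the first property, then a connected set of at most $\log^2n+1$ of its vertices already does. That set lies in $W$ with conditional probability $1-o(1)$. If the first property holds for $H-K$, then for any given $j$, with conditional probability $1-o(1)$, at least half of its paths of length $j$ lie in $W$. Hence, with probability at least $1-\zeta-o(1)$, both properties hold for $H-K$, the second with an extra factor of two. An agent of depth at least $\ell\ge1$ starts a path of length $\ell-1$ in $H-K$. The set $K$ does not depend on $\epsilon$ or $\zeta$, so the claim follows.

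\emph{Step 3: depth determines influence.} Put $w_r(S)=\sum_{x\in S}r^{\ell(x)}$. In a regular configuration, an agent of $\Gamma_q$ has an open path to $K$. From any $x\notin K$ there are at most $2\log^3n$ paths that stop on first reaching $K$, and each has length at least $\ell(x)$. Agents in $K$ have $\theta_q\ge\xi-2n^{-10}$. Together with \eqref{path}, this gives
\begin{equation}\label{good}
\theta_q(S)\le n^{o(1)}w_q(S)+n^{-10},\qquad \theta_q(x)\ge n^{-o(1)}q^{\ell(x)}.
\end{equation}
For the bad product, I claim that
\begin{equation}\label{bad}
\theta_p(S)\ge n^{-o(1)}\min\{1,w_p(S)\}.
\end{equation}
This is clear if $S$ is empty or meets $K$. Otherwise, keep one seed of least depth in each seeded component of $H-K$. The kept seeds have total weight $w\ge w_p(S)/\log^2n$, and their shortest paths to $K$ are link-disjoint. Let $Z$ count those paths that are open and end in $\Gamma_p$. By \eqref{path}, $\EE Z\ge\xi w$. By disjointness, $\EE Z^2\le w+w^2$. So $\PP(Z>0)\ge\xi^2w/(1+w)$, which proves \eqref{bad}.

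\emph{Step 4: large launches do badly.} Suppose $|S|\ge n^{0.9}$. By \eqref{count}, at most $n^{0.8+o(1)}$ agents have $\mu^{\ell(x)}<n^{-0.2}$. Since $p>\mu$, every other agent has $\theta_p(x)\ge\xi n^{-0.2}$. So $\EE|S\cap\Gamma_p|\ge n^{0.7-o(1)}$. If two regular configurations differ in one link, their giants differ by at most $\log^2n$ agents. The Efron--Stein inequality then gives $\Var|S\cap\Gamma_p|\le n^{1+o(1)}$. Thus $\theta_p(S)\to1$, and by the condition on $\lambda$,
\[
U(S)\le\big(\rho(d)-\lambda\rho(dp)+o(1)\big)n\le g-\Omega(n).
\]
Point 3 follows. The empty launch earns zero, and large launches were just covered. For a uniform launch with $1\le|S|<n^{0.9}$, the average of $\theta_p(S)$ is at least $c$, and \eqref{losslow} applies.

\emph{Step 5: optimal launches.} Let $S$ be optimal. Then $|S|<n^{0.9}$, and \eqref{losslow} and \eqref{achieve} give
\begin{equation}\label{opt}
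1-\theta_q(S)+\theta_p(S)\le n^{-\alpha+o(1)}+n^{-1+o(1)}|S|.
\end{equation}
The right side is at most $n^{-c}$. So $w_q(S)\ge n^{-o(1)}$ by \eqref{good}, and $w_p(S)\le1$ by \eqref{bad}. Splitting the seeds at depth $\ell^*$ and using \eqref{count},
\[
|S|\le p^{-\ell^*}w_p(S)+n^{1+o(1)}\mu^{\ell^*}=n^{\alpha+\beta}w_p(S)+n^{\beta+o(1)}.
\]
Insert this and \eqref{bad} into \eqref{opt}. Since $\alpha+\beta<1$, we obtain $w_p(S)\le n^{-\alpha+o(1)}$, and hence $|S|\le n^{\beta+o(1)}$.

Now fix $\epsilon\in(0,1)$.
\begin{itemize}
\item By \eqref{count}, at most $n^{\beta-\epsilon(1-\beta)+o(1)}$ seeds have depth above $(1+\epsilon)\ell^*$. They contribute at most $n^{-\epsilon+o(1)}$ to $w_q(S)$.
\item At most $p^{-(1-\epsilon)\ell^*}w_p(S)\le n^{\beta-\epsilon(\alpha+\beta)+o(1)}$ seeds have depth below $(1-\epsilon)\ell^*$. They contribute at most $(q/p)^{(1-\epsilon)\ell^*}w_p(S)\le n^{-\epsilon\alpha+o(1)}$ to $w_q(S)$.
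\end{itemize}
The remaining seeds therefore contribute at least $n^{-o(1)}$ to $w_q(S)$. There must be at least $n^{(1-\epsilon)\beta-o(1)}$ of them, and they contribute at least $n^{-(1+\epsilon)\alpha-o(1)}$ to $w_p(S)$. As $\epsilon$ is arbitrary,
\[
|S|=n^{\beta+o(1)},\qquad w_p(S)=n^{-\alpha+o(1)}.
\]
By \eqref{bad} and \eqref{losslow}, $g-U(S)\ge n^{1-\alpha-o(1)}$. With \eqref{achieve}, this proves point 1. The two counts above show that all but a vanishing share of the seeds have depth $(1+o(1))\ell^*$. With \eqref{good}, this proves point 2.
\end{proof}

For example, take $d=2$, $p=0.6$ and $q=0.9$. Then $\mu\approx0.41$, $\alpha\approx0.40$ and $\beta\approx0.10$. Up to factors $n^{o(1)}$, the designer seeds about $n^{0.10}$ agents and the bad product escapes with probability about $n^{-0.40}$. A single random seed would let it escape with probability $\rho(1.2)/\rho(2)\approx0.39$.

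\section{Discussion}

In \citet{gao}, the network's tipping point happens to lie between the bad product and the good one. The results here show when the designer can do without that coincidence. If the periphery can ignite the network, she can place the threshold for going viral at her own break-even quality. This gives a reason to start with remote users. It does not give a reason to put them all in one place: a group attached to the market by $k$ links fails to pass on a good product with probability at least $(1-q)^k$. The seeds should be remote, and they should have many separate routes to the market.

Theorem \ref{main} needs links to work in both directions. Fix $p<p_0<q$ and let $\gamma=\log p/\log q$. Take a large complete graph as the market, with $m$ directed paths of length $m$ leading into it, where $m\to\infty$ slowly. Add a gatekeeper with a single link into the market. Give each agent at distance $\ell$ on these paths a private directed path of length $\lceil\ell/\gamma\rceil$ to the gatekeeper. The periphery reaches the market whp at every quality. A launch that screens must avoid the market, and it must usually succeed at $q$ even when the gatekeeper's link is closed. So its seeds on the $m$ paths satisfy $\sum_iq^{\ell_i}\ge1/2$. But then the bad product reaches the market through the gatekeeper with probability at least $p(1-e^{-p/2})$, and screening fails.

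The results have other limits. Every link transmits with the same probability, and the designer knows the network. The statements are asymptotic, and $\alpha$ is small when the average degree is large, because deep agents are then rare.

Three questions seem worth pursuing. First, how well can a designer screen if she can survey only part of the network, as in \citet{eckles}? Second, what is the best trade-off between the two errors on a network whose periphery cannot ignite it? Third, a peripheral launch takes time to reach the market. A firm could use that time to learn from early users and improve the product, which may strengthen the case for starting far away.

\newpage
\end{document}
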